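\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof \ref{#1}}:}

\title{The Bayesian Cost of Sybils and Credible Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an unknown number of players share a surplus of at most $1$, and that each of them can commit to any number of independent identities at cost $c$ apiece. The identities learn how many they are and may then opt out. Mazorra and Della Penna showed that if committing a single identity is a dominant strategy, then the welfare of $n$ players is $O(n/2^n)$.

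We weaken dominance to Bayes--Nash equilibrium under a common prior on $n$ that the designer knows, and we count welfare net of identity costs. For priors on $\{1,\dots,N\}$ and $cN\to0$, we determine the optimal expected welfare under the worst prior up to a factor $1+o(1)$. It is $(e+o(1))N^2/2^N$ for $c=0$, so the exponential loss does not come from dominance. It is $(2+o(1))\,c\ln(1/(cN))$ when $c$ is only subexponentially small.

We also study one-shot mechanisms with free identities and no commitments, where fees may cause losses ex post. We give a prior-free Sybil-proof mechanism whose symmetric equilibria have welfare at least $(1-\varepsilon)\E[2/(n+1)]$ under every prior of finite mean. The function $2/(n+1)$ in this guarantee cannot be raised, even by a designer who knows the prior.
\end{abstract}

\section{Introduction}

A permissionless mechanism sees identities and not the people behind them. Mazorra and Della Penna \cite{MD} measured what this costs. When a unit reward is shared and one identity has to be a dominant strategy, $n$ players receive at most $n/2^{n-1}$ in total, and their \emph{pie shrinking} rule pays exactly this amount. Their main theorem extends the bound $O(n/2^n)$ to symmetric games in which players can credibly commit their Sybils to act as independent agents.

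Dominance is a strong requirement. A designer who knows that there are exactly ten players can pay out everything when ten identities appear, and nothing otherwise. One may therefore hope that a prior on the number of players removes the exponential loss. In \cite{MD} this leads to two optimization problems, one for a designer who knows the prior and one for a designer who does not. Neither is solved there. We give tight worst-case answers to a version of each.

\subsection{Simple Example}

Let identities be free, and let the number of players be $n\in\{1,\dots,50\}$ with probability $p_n$ proportional to $(3/2)^n/n$. This prior is concentrated near its mean, which is about $48$. A player who is present believes in $n$ with probability proportional to $np_n$, hence to $(3/2)^n$.

Suppose that each of $n$ identities is paid $u_n\in[0,1/n]$, so that honest play has welfare $W=\sum_n np_nu_n$. A second identity doubles the number of payments that a player collects. It also shifts the count up by one, which multiplies the probability of each count from $2$ to $50$ by only $2/3$. Honest play is thus an equilibrium only if $W\ge\frac43(W-p_1)$. This gives $W\le4p_1<2\cdot10^{-7}$, however the payments are tailored to the prior.

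\subsection{Related Literature}

Sybil attacks were introduced by Douceur \cite{Douceur}, false-name bids by Yokoo, Sakurai and Matsubara \cite{YSM}, and voting with costly identities was studied by Wagman and Conitzer \cite{WC}. An exponential loss for false-name-proof cake cutting appears in \cite{Tsuruta}.

The closest work is \cite{MD}. We take from it the commitment game and the idea of testing a game against one additional copy of a player. Its appendix writes prior-optimal reward sharing as a linear program. The sequel \cite{MD2} solves this program for a known number of players, and numerically for priors on three points. Bayesian Sybil-proofness has also been studied in auctions with private values \cite{GLT,PMSM}. In particular, Pan, Mazorra, Schlegel and Mamageishvili \cite{PMSM} show that it admits more mechanisms than the ex post notion, and prove a revelation principle for Sybils. Afek, Mansour, Rafaeli and Sulamy \cite{AMRS} ask which priors on the size of a network deter duplication in distributed algorithms. We know of no earlier determination of the worst-case welfare in the Bayesian problem considered here.

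For a designer who does not know the prior, \cite{MD} obtains welfare $\E[n/2^{n-1}]$ by pie shrinking and $\E[ne^{1-n}]$ by a smooth pro-rata mechanism. A better benchmark for large populations is the Tullock lottery contest, analyzed under population uncertainty by Myerson and W\"arneryd \cite{MW}. Its players spend $\E[(n-1)/n]$ in total and keep $\E[1/n]$. Sybil-proof contests have recently been studied for procurement \cite{GNR} and block production \cite{LWC}.

Our mechanism uses two known ideas. One is to deter cheap identities by entry fees \cite{FR}. The other is to let an uninformed designer obtain the prior from the players \cite{CR,ACM}, here with a quadratic scoring rule \cite{Brier}. The additional difficulty is that Sybils can manipulate both the reports and the quantity being predicted.

\subsection{Our contributions}

Throughout, players are risk neutral and share a prior of finite mean, equilibria among players are symmetric, and welfare is net of identity costs.
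\begin{itemize}
\item We bound the welfare of every commitment game in which a single identity is a Bayes--Nash equilibrium, for every prior and every cost (Theorem~\ref{thm:upper}). For logarithmic priors this gives, in expectation, exactly the dominant-strategy bound of \cite{MD} from the weaker hypothesis (Corollary~\ref{cor:same}).
\item Our main result determines the optimal welfare under the worst prior on $\{1,\dots,N\}$, with its leading constant, whenever $cN\to0$ (Theorem~\ref{thm:main}). For $c=0$ it is $(e+o(1))N^2/2^N$. Poisson priors also force an exponential loss when $c=0$ (Proposition~\ref{prop:poisson}).
\item For one-shot mechanisms with $c=0$ that may charge fees, we raise the prior-free guarantee from $\E[1/n]$ to $(1-\varepsilon)\E[2/(n+1)]$, and show that $2/(n+1)$ is best possible (Theorem~\ref{thm:mech} and Proposition~\ref{prop:best}).
\end{itemize}

\subsection{Organization of the paper}

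Section~\ref{sec:games} describes games with an unknown number of players and treats one-shot mechanisms. Section~\ref{sec:commit} treats commitments. All proofs are in the appendix.

\subsection{Notation}

Payoffs and costs are measured in units of the reward. We write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$. A prior $\D=(p_n)_{n\ge1}$ is a distribution of the number $n$ of players with finite mean $\mu$. We put $a_n=np_n$, and $a_n=0$ for $n\le0$, so that $\sum_na_n=\mu$. The prior $\D_{m,N,\lambda}$ is defined by
\[
p_n\propto\lambda^n/n\quad(m\le n\le N),
\]
where $N=\infty$ is allowed if $\lambda<1$. The prior $\mathcal P_\nu$ is the Poisson distribution of rate $\nu$ conditioned on $n\ge1$.

\section{Sybil Games with Population Uncertainty}\label{sec:games}

\subsection{Preliminary}

We use the standard model of population uncertainty \cite{Myerson,MW}. Players have no commonly known names, so they all use the same mixed strategy, independently. A player who is present assigns probability $a_n/\mu$ to there being $n$ players in total.\footnote{This is Bayes' rule when the active players are drawn exchangeably from a pool \cite{MM}. The linear programs in \cite{MD,MD2} weight their incentive constraints by $p_n$ instead. Our results concern the weights $a_n/\mu$.} A player may abstain and get $0$.

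An \emph{equilibrium} is a mixed strategy with integrable payoff that is concentrated on best responses to itself. Its \emph{welfare} $W$ is the expected sum of the players' payoffs. This equals $\mu$ times the payoff that a present player expects.

\subsection{Reward Distribution Mechanisms}

In this subsection identities are free. A \emph{mechanism} receives one action from each identity and anonymously assigns payoffs $U_j$, possibly negative, with $\sum_jU_j\le1$. A player submits finitely many actions and collects the sum of their payoffs. As in \cite{MD}, the mechanism is \emph{strictly Sybil-proof} if every list of two or more actions is strictly dominated by a single action.

Suppose that the reward is divided equally among tickets. Against $n-1$ other tickets, a second ticket adds $\frac2{n+1}-\frac1n=\frac{n-1}{n(n+1)}$ to a player's share. Pricing tickets at the expectation of this quantity deters the second ticket and leaves welfare $\E[2/(n+1)]$. That price depends on the prior, so we let the players quote it. Fix $\varepsilon\in(0,1)$ and put
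\[
\eta=\frac\varepsilon2,\qquad \tau(K)=\frac{K-1+\eta}{K(K+1)}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Quoted-price mechanism}
\begin{enumerate}
\item Each identity $j$ orders an integer number $k_j\ge1$ of tickets and quotes a price $x_j\in(0,1]$. Let $K$ be the number of identities and $T=\sum_jk_j$.
\item The price for $j$ is $X_j=\max_{l\ne j}x_l$, with $X_j=0$ if $K=1$.
\item Identity $j$ receives the share $k_j/T$ and pays two fees, which are burned:
\[
U_j=\frac{k_j}{T}-k_jX_j-\eta X_j^2\Bigl(1+\bigl(x_j-\tau(K)\bigr)^2\Bigr).
\]
\end{enumerate}
\end{minipage}}
\end{center}

A player cannot lower a maximum by adding quotes. Moreover, the last fee varies by a factor smaller than two, so paying it twice outweighs any gain from manipulating $K$.

\begin{theorem}\label{thm:mech}
The quoted-price mechanism is strictly Sybil-proof. Under every prior it has an equilibrium, which is unique if $p_1<1$, and every equilibrium satisfies
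\[
W\ \ge\ (1-\varepsilon)\,\E\Bigl[\frac2{n+1}\Bigr]\ \ge\ \frac{2(1-\varepsilon)}{\mu+1}.
\]
\end{theorem}

Call a function $g\ge0$ a \emph{guarantee} if, for every prior, some mechanism has an equilibrium with $W\ge\E[g(n)]$. Here the mechanism may depend on the prior, and the equilibrium may use Sybils.

\begin{proposition}\label{prop:best}
Every guarantee satisfies $\sum_{n\ge m}g(n)/n\le2/m$ for all $m\ge1$. The function $2/(n+1)$ meets all these bounds with equality. In particular, a guarantee that is at least $2/(n+1)$ for all $n\ge m$ equals $2/(n+1)$ for all $n\ge m$.
\end{proposition}

This is optimality of the guarantee, and particular priors allow more. Note also that the reward mechanisms of \cite{MD} are required to be aggregative, while ours is only anonymous.

\section{Bayesian Sybil Proofness with Commitments}\label{sec:commit}

The fees above are accepted before the number of identities is known. In a commitment game the identities act after learning it, and only the identity cost is sunk.

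A \emph{game} is a sequence $(G_n)_{n\ge1}$ of symmetric $n$-player games. In each $G_n$ the payoffs sum to at most $1$, and every player has an action that secures a nonnegative payoff. This includes the anonymous maps of \cite{MD} with total payoff at most $1$, whose null action pays $0$. The commitment extension is played as follows.
\begin{enumerate}
\item Each player, knowing only the prior, commits $k\ge0$ identities and pays $ck$. The player gives each identity an objective from a fixed class that contains the true payoff function. An identity with the true payoff function is \emph{truthful}.
\item The identities learn their number and their objectives, and play a possibly mixed Nash equilibrium. The choice of this equilibrium is part of the design. Identities with the same objective are indistinguishable and are assigned to its roles uniformly at random.
\item Each player collects the true payoffs of his identities.
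\end{enumerate}
The game is \emph{Sybil-commitment-proof under $\D$}, or $\D$-SCP, if committing one truthful identity is an equilibrium of the first phase.

Let $u_n$ be the expected payoff of one of $n$ truthful identities, and put
\[
W_k=\sum_na_n(u_{n+k-1}-c)\qquad(k\ge1).
\]
The welfare of honest play is $W=W_1$.

\begin{lemma}\label{lem:lp}
Every $\D$-SCP game satisfies
\begin{equation}\label{eq:lp}
0\le u_n\le1/n\quad(n\ge1),\qquad W\ge0,\qquad W\ge kW_k\quad(k\ge2).
\end{equation}
Conversely, every sequence satisfying \eqref{eq:lp} arises from a $\D$-SCP game.
\end{lemma}

The hypothesis in \cite{MD} is that one identity is optimal for every number of players. It gives $u_n-c\ge2(u_{n+1}-c)$ for every $n$, and hence
\begin{equation}\label{eq:dominant}
n(u_n-c)\le(1-c)\,\frac n{2^{n-1}}.
\end{equation}
This is their theorem, stated for welfare net of identity costs. Under $\D$-SCP these infinitely many inequalities are replaced by a single average of them.

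\subsection{Welfare bounds for Sybil Commitment games}

\begin{theorem}\label{thm:upper}
For every prior $\D$, cost $c\ge0$ and $\lambda\in(0,2)$, every $\D$-SCP game satisfies
\[
W\le\frac2{2-\lambda}\Bigl(\sum_{n\ge1}\frac{(a_n-\lambda a_{n-1})^+}{n}+(\lambda-1)c\mu\Bigr).
\]
For $\D=\D_{m,N,\lambda}$ the sum equals $p_m$.
\end{theorem}

In the following cases, giving up dominance gains nothing or almost nothing over \eqref{eq:dominant}.

\begin{corollary}\label{cor:same}
\begin{enumerate}
\item[(a)] Let $0<\lambda<1$ and $\D=\D_{1,\infty,\lambda}$. Every $\D$-SCP game has $W\le(1-c)\,\E[n/2^{n-1}]$.
\item[(b)] Let $0<\lambda<2$, $\D=\D_{1,N,\lambda}$ and $c=0$. Every $\D$-SCP game has $W\le\E[n/2^{n-1}]\big/\bigl(1-(\lambda/2)^N\bigr)$.
\end{enumerate}
\end{corollary}

We now let the designer choose the game after seeing the prior. Let $\OPT(\D,c)$ be the supremum of $W$ over all $\D$-SCP games, and for $c\le1/N$ let
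\[
V(N,c)=\inf\{\OPT(\D,c):\D\text{ is supported in }[N]\}.
\]

\begin{theorem}\label{thm:main}
Let $N\to\infty$, and let $c=c(N)\ge0$ satisfy $cN\to0$. Put $\rho=(cN)^{-1/N}$, with $\rho=\infty$ if $c=0$.
\begin{enumerate}
\item[(i)] If $\limsup\rho<2$, then
\[
V(N,c)=(1+o(1))\,\frac{2cN(\rho-1)}{2-\rho}.
\]
In particular, if $\ln(1/c)=o(N)$, then $V(N,c)=(2+o(1))\,c\ln\frac1{cN}$.
\item[(ii)] If $\liminf\rho\ge2$, then
\[
V(N,c)=(1+o(1))\min_{3/2\le\lambda<2}\frac{2N(c+\lambda^{-N})}{2-\lambda}.
\]
In particular, $V(N,0)=(e+o(1))\,N^2/2^N$.
\end{enumerate}
\end{theorem}

Every subsequence along which $\rho$ converges in $[1,\infty]$ falls under one of the two cases, so the theorem covers the whole range $cN\to0$.

With free identities, pie shrinking guarantees $N/2^{N-1}$ on $[N]$. Knowing the prior and giving up dominance improve this by a factor of only $(e/2+o(1))N$. A positive cost changes the comparison. For $c=1/N^2$ the bound \eqref{eq:dominant} is still exponentially small, whereas $V(N,c)=(2+o(1))\ln N/N^2$.

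\medskip\noindent\textbf{Note}: If $c=0$ and all identities are truthful, then $\OPT(\D,0)$ also bounds equilibria in which players do use Sybils. This is the usual revelation argument (compare \cite{PMSM}). Let $u_n$ be the payoff of one of $n$ players who follow the equilibrium. Submitting $k$ independent draws from the equilibrium strategy earns $ku_{n+k-1}$, so \eqref{eq:lp} holds.

\subsection{Poisson examples}

The exponential loss also occurs in the usual model of a large pool of players who each take part independently with small probability.

\begin{proposition}\label{prop:poisson}
\begin{enumerate}
\item[(a)] As $\nu\to\infty$, we have $\OPT(\mathcal P_\nu,0)=\Theta\bigl(\nu^{-1/2}(2/e)^{\nu/2}\bigr)$.
\item[(b)] If one game is $\mathcal P_t$-SCP for all $t\in(0,\nu]$, then under $\mathcal P_\nu$ it has $W\le(1-c)\,\E[n/2^{n-1}]$.
\end{enumerate}
\end{proposition}

So with free identities, pie shrinking is exactly optimal for a designer who must deter Sybils at every Poisson rate.

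\appendix
\section{Appendix}
\subsection{Proofs}

\pf{thm:mech}
The shares sum to $1$ and the fees are nonnegative, so $\sum_jU_j\le1$. Also $0<\tau(K)\le1/(K+1)$, so $(x-\tau(K))^2<1$ for all $x\in(0,1]$.

\emph{Sybil-proofness.} Let a player use at least two identities with $k$ tickets in total, and compare with a single action $(k,x)$. If nobody else takes part, the single action earns $1$, while the several identities pay positive fees. Otherwise let $X>0$ be the highest quote of the other players. Each of the player's identities has $X_j\ge X$, so together they earn at most $k/T-kX-2\eta X^2$. The single action earns strictly more. Every pure strategy has bounded payoff, so the strict inequality survives taking expectations. Hence players use at most one identity in equilibrium.

\emph{Quotes.} If $p_1=1$, every single action is optimal and $W=1$. Assume $p_1<1$ and fix an equilibrium. Write $\E'$ and $\Pr'$ for the belief of a present player. Let $K-1$ be the number of other players who take part, $Y$ their total number of tickets, and $X$ their highest quote, with $X=0$ if $K=1$. Always abstaining is not an equilibrium, because a lone participant earns $1$. Hence $\Pr'[K\ge2]>0$. The action $(k,x)$ earns
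\[
\E'\Bigl[\frac k{k+Y}-kX\Bigr]-\eta\,\E'\Bigl[X^2\bigl(1+(x-\tau(K))^2\bigr)\Bigr].
\]
For every $k$, the unique best quote is $x^*=\E'[X^2\tau(K)]/\E'[X^2]\in(0,1]$. So all participants quote $x^*$. It follows that $X=x^*\mathbf 1_{K\ge2}$ and $x^*=\E'[\tau(K)\mid K\ge2]$.

\emph{Tickets.} Passing from $k\ge1$ to $k+1$ tickets changes the payoff by
\[
\E'\Bigl[\mathbf 1_{K\ge2}\Bigl(\frac Y{(Y+k)(Y+k+1)}-\tau(K)\Bigr)\Bigr].
\]
The function $y/((y+1)(y+2))$ is nonincreasing on the positive integers, and $Y\ge K-1$. So for $K\ge2$ the fraction is at most $\frac{K-1}{K(K+1)}<\tau(K)$. The change is negative, and every participant orders one ticket.

\emph{Payoff.} Jensen's inequality gives $(x^*)^2\le\E'[\tau(K)^2\mid K\ge2]$. We also have $\frac1K-\tau(K)=\frac{2-\eta}{K(K+1)}$ and $\tau(K)^2\le\frac1{K(K+1)}$. Thus $(1,x^*)$ earns at least
\[
\Pr\nolimits'[K=1]+\E'\Bigl[\mathbf 1_{K\ge2}\Bigl(\frac1K-\tau(K)-2\eta\tau(K)^2\Bigr)\Bigr]\ \ge\ \E'\Bigl[\frac{2-3\eta}{K(K+1)}\Bigr]>0.
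\]
So nobody abstains, $K=n$, and the equilibrium is the action $(1,\E'[\tau(n)\mid n\ge2])$. Conversely, if all other players take this action, the same computations show that it is the unique best response. Multiplying the last display by $\mu$ gives $W\ge(2-3\eta)\,\E[1/(n+1)]$, which implies the first bound. The second is Jensen's inequality. \hfill$\square$

\pf{prop:best}
Take $\D_{m,\infty,\lambda}$ with $0<\lambda<1$, any mechanism and any equilibrium. For $n\ge m$, let $v_n$ be the expected payoff of one of $n$ players who follow the equilibrium. Then $v_n\le1/n$ by symmetry, and $W=\sum_{n\ge m}a_nv_n$ converges absolutely.

A player who submits two independent draws from the equilibrium strategy earns $2v_{n+1}$ when there are $n$ players. This deviation has integrable payoff because $a_n=a_{n+1}/\lambda$ for $n\ge m$. Hence $2\sum_{n\ge m}a_nv_{n+1}\le W$, and
\[
W=a_mv_m+\lambda\sum_{n\ge m}a_nv_{n+1}\le p_m+\frac\lambda2W.
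\]
So $W\le2p_m/(2-\lambda)$. Since $\E[g(n)]=mp_m\sum_{n\ge m}\lambda^{n-m}g(n)/n$, every guarantee satisfies
\[
\sum_{n\ge m}\lambda^{n-m}\frac{g(n)}n\le\frac2{m(2-\lambda)}.
\]
Let $\lambda\uparrow1$ and use monotone convergence. Finally, $\sum_{n\ge m}\frac2{n(n+1)}=\frac2m$. \hfill$\square$

\pf{lem:lp}
A truthful identity can secure $0$, so $u_n\ge0$. The payoffs sum to at most $1$, so $u_n\le1/n$. If the other players are honest, committing $k$ truthful identities earns $kW_k/\mu$, and abstaining earns $0$. This gives \eqref{eq:lp}. Conversely, let $G_n$ have a single action, which pays $u_n$ to each identity. Objectives are then irrelevant, and these are the only deviations. \hfill$\square$

\pf{thm:upper}
By Lemma~\ref{lem:lp} we have $W_2\le W/2$. Therefore
\[
\Bigl(1-\frac\lambda2\Bigr)W\le W-\lambda W_2=\sum_{n\ge1}(a_n-\lambda a_{n-1})u_n+(\lambda-1)c\mu.
\]
Now use $0\le u_n\le1/n$. For $\D_{m,N,\lambda}$, the coefficient $a_n-\lambda a_{n-1}$ is positive only at $n=m$, where it equals $mp_m$. \hfill$\square$

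\pf{cor:same}
In both cases $a_n=p_1\lambda^{n-1}$ on the support. In (a) we have $\mu=p_1/(1-\lambda)$, so Theorem~\ref{thm:upper} gives $W\le2p_1(1-c)/(2-\lambda)$, while $\E[n/2^{n-1}]=2p_1/(2-\lambda)$. In (b) it gives $W\le2p_1/(2-\lambda)$, while $\E[n/2^{n-1}]=2p_1(1-(\lambda/2)^N)/(2-\lambda)$. \hfill$\square$

\pf{thm:main}
Put
\[
\sigma(\lambda)=\frac{2(\lambda-1)}{2-\lambda},\qquad\varphi(t)=\frac{\sigma(e^t)}t,\qquad\varphi(0)=2.
\]
The function $\varphi$ is positive, continuous and increasing on $[0,\ln2)$.

\medskip\emph{Step 1: the claimed values.} In case (i), put $\ell=\ln\frac1{cN}\to\infty$, so that $\rho=e^{\ell/N}$. The claimed value is
\[
\Phi=cN\sigma(\rho)=c\ell\,\varphi(\ell/N).
\]
For large $N$, the ratio $\ell/N$ stays in a compact subset of $[0,\ln2)$. Hence $\Phi=\Theta(c\ell)=\Theta(\ell e^{-\ell}/N)=o(1/N)$, and
\begin{equation}\label{eq:cont}
\frac{\sigma(\rho^{1\pm2\varepsilon})}{\sigma(\rho)}\to1\quad\text{as }\varepsilon\to0,\text{ uniformly in large }N.
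\end{equation}
If $\ln(1/c)=o(N)$, then $\ell/N\to0$ and $\Phi=(2+o(1))c\ell$.

In case (ii), call the claimed value $\Psi$. Here $c\le2^{-N+o(N)}$, and the choice $\lambda=2-2/N$ shows that $\Psi\le2^{-N+o(N)}$. The minimizer satisfies $\lambda^{-N}\le\Psi$, so it tends to $2$. For $c=0$ and $N\ge3$ the minimizer is $2N/(N+1)$, and
\[
\Psi=N(N+1)(1+1/N)^N2^{-N}=(e+o(1))N^2/2^N.
\]

\medskip\emph{Step 2: upper bounds.} For $\D_{m,N,\lambda}$ with $1<\lambda<2$, we have $\mu\le N$ and
\[
p_m\le\frac Nm\Bigl(\sum_{j=0}^{N-m}\lambda^j\Bigr)^{-1}=\frac{N(\lambda-1)}{m(\lambda^{N-m+1}-1)}.
\]
Theorem~\ref{thm:upper} therefore gives
\begin{equation}\label{eq:ub}
V(N,c)\le N\sigma(\lambda)\Bigl(c+\frac1{m(\lambda^{N-m+1}-1)}\Bigr).
\end{equation}

In case (i), fix $\varepsilon\in(0,1/4)$ with $\limsup\rho^{1+2\varepsilon}<2$. Take $m=\lceil\varepsilon N\rceil$ and $\lambda=\rho^{1+2\varepsilon}$. Then $\lambda^{N-m+1}\ge e^{(1+2\varepsilon)(1-\varepsilon)\ell}\ge e^{(1+\varepsilon/2)\ell}$. Since $1/N=ce^\ell$, the fraction in \eqref{eq:ub} is $o(c)$. Thus $V\le(1+o(1))cN\sigma(\rho^{1+2\varepsilon})$, and \eqref{eq:cont} gives $V\le(1+o(1))\Phi$.

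In case (ii), take $m=2$ and let $\lambda$ be the minimizer. As $\lambda\to2$, we have $2(\lambda^{N-1}-1)=(1+o(1))\lambda^N$. Since $\sigma(\lambda)\le2/(2-\lambda)$, we get $V\le(1+o(1))\Psi$.

\medskip\emph{Step 3: duality.} For the lower bounds, fix an arbitrary prior on $[N]$ for each $N$. In \eqref{eq:lp} we may set $u_n=0$ for $n>N$, since this preserves $W$ and increases no $W_k$. Then $W_k\le0$ for $k>N$. The point $u_1=\dots=u_N=c$ is feasible and has $W=0$. So the constraint $W\ge0$ and the constraints with $k>N$ do not affect the optimum. It remains to maximize $W$ over the box $0\le u_n\le1/n$, subject to $W\ge kW_k$ for $2\le k\le N$.

By linear programming duality, there are $y_2,\dots,y_N\ge0$ such that $\OPT$ is the maximum of $W+\sum_ky_k(W-kW_k)$ over the box. Put
\[
\delta=\frac1{1+\sum_ky_k},\qquad\theta_k=\delta y_k,\qquad\kappa=\sum_kk\theta_k,
\]
\[
s_n=a_n-\sum_kk\theta_ka_{n-k+1},\qquad S=\sum_{n=1}^N\frac{s_n^+}n.
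\]
Then $0<\delta\le1$ and $\sum_k\theta_k=1-\delta$. The Lagrangian equals $\delta^{-1}\bigl(\sum_{n\le N}s_nu_n+(\kappa-1)c\mu\bigr)$, and so
\begin{equation}\label{eq:dual}
\OPT=\frac{S+(\kappa-1)c\mu}\delta.
\end{equation}

The multipliers limit how fast the prior can grow. Let $\lambda\ge1$ satisfy $\sum_kk\theta_k\lambda^{1-k}\le1$. We have
\[
a_n\lambda^{-n}\le s_n^+\lambda^{-n}+\sum_kk\theta_k\lambda^{1-k}\cdot a_{n-k+1}\lambda^{-(n-k+1)},
\]
so induction on $n$ gives $a_n\lambda^{-n}\le\sum_{m\le n}s_m^+\lambda^{-m}$. Consequently
\begin{equation}\label{eq:growth}
p_n\le S\,\frac{\lambda^n}n\max_{1\le m\le n}m\lambda^{-m}\le S\lambda^n\qquad(n\in[N]).
\end{equation}

\medskip\emph{Step 4: the case $\kappa\le1$.} Here \eqref{eq:growth} holds with $\lambda=1$, and summing it gives $S\ge1/N$. Also $NS\ge\sum_{n\le N}s_n\ge(1-\kappa)\mu$. By \eqref{eq:dual},
\[
\OPT\ge(1-cN)S\ge(1-cN)/N.
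\]
For large $N$ this exceeds the claimed value, which is $o(1/N)$ in both cases. From now on, assume $\kappa>1$.

\medskip\emph{Step 5: reduction to one parameter.} The sum $\sum_kk\theta_k\lambda^{1-k}$ equals $\kappa>1$ at $\lambda=1$, and is at most $1-\delta<1$ at $\lambda=2$. Let $\lambda\in(1,2)$ be the point where it equals $1$, and put $z=1/\lambda\in(1/2,1)$. For all $k\ge1$,
\[
kz^{k-1}\le1+(k-1)(2z-1).
\]
Indeed, equality holds at $k=1$, and the increment of the left side from $k$ to $k+1$ is $z^{k-1}((k+1)z-k)\le z^{k-1}(2z-1)\le2z-1$. Multiplying by $\theta_k$ and summing gives
\[
1\le\kappa(2z-1)+(1-\delta)(2-2z).
\]
This rearranges to $(\kappa-1)/\delta\ge(2-2z)/(2z-1)=\sigma(\lambda)$. Therefore
\begin{equation}\label{eq:lb}
\OPT\ge S/\delta+c\mu\,\sigma(\lambda).
\end{equation}

\medskip\emph{Step 6: the lower bound in case (i).} Fix $\varepsilon\in(0,1/4)$. Suppose first that $\mu\ln\lambda\ge(1-2\varepsilon)\ell$. Then $\ln\lambda\ge(1-2\varepsilon)\ell/N$, and \eqref{eq:lb} gives
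\[
\OPT\ge c\,(\mu\ln\lambda)\,\varphi(\ln\lambda)\ge c(1-2\varepsilon)\ell\,\varphi\bigl((1-2\varepsilon)\ell/N\bigr)=cN\sigma(\rho^{1-2\varepsilon}).
\]
Otherwise, Markov's inequality and \eqref{eq:growth} give
\[
\frac\varepsilon2\le\Pr[n\le(1+\varepsilon)\mu]\le NS\lambda^{(1+\varepsilon)\mu}\le NSe^{(1-\varepsilon)\ell}.
\]
Then $\OPT\ge S\ge\frac\varepsilon2ce^{\varepsilon\ell}$, which exceeds $\Phi=\Theta(c\ell)$ for large $N$. With \eqref{eq:cont}, we conclude that $\OPT\ge(1-o(1))\Phi$.

\medskip\emph{Step 7: the lower bound in case (ii).} We need only consider those $N$ for which $\OPT\le\Psi$. For them, \eqref{eq:lb} gives $S\le2^{-N+o(N)}$. Summing \eqref{eq:growth} gives $1\le NS\lambda^N$, so $\lambda\to2$. For every fixed $\varepsilon>0$, \eqref{eq:growth} also gives $\Pr[n\le(1-\varepsilon)N]\le NS2^{(1-\varepsilon)N}\to0$. Hence $\mu=(1-o(1))N$.

Once $\lambda\ge3/2$, the maximum of $m\lambda^{-m}$ over the positive integers is attained at $m=2$. This has two consequences. First,
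\[
1=\sum_k\theta_k\,k\lambda^{1-k}\le(1-\delta)\frac2\lambda,\qquad\text{so}\qquad\frac1\delta\ge\frac2{2-\lambda}.
\]
Second, summing the first inequality of \eqref{eq:growth} gives
\[
1\le\frac{2S}{\lambda^2}\cdot\frac{\lambda^N}N\sum_{j=0}^{N-1}\lambda^{-j}\frac N{N-j}=(1+o(1))\frac{S\lambda^N}N.
\]
Here the sum tends to $2$ by dominated convergence, because $N/(N-j)\le j+1$. Substituting these estimates in \eqref{eq:lb}, we obtain
\[
\OPT\ge\frac2{2-\lambda}\bigl(S+(\lambda-1)c\mu\bigr)\ge(1-o(1))\frac{2N(\lambda^{-N}+c)}{2-\lambda}\ge(1-o(1))\Psi.
\]
The sequence of priors was arbitrary, so both lower bounds hold for $V(N,c)$. \hfill$\square$

\pf{prop:poisson}
(a) Under $\mathcal P_\nu$ we have $a_{n-1}=a_n(n-1)/\nu$ for $n\ge1$. Let $m=\lfloor\nu/2\rfloor+1$, so that $a_{m-j}\le2^{-j}a_m$ for all $j\ge0$. Put $u_m=1/m$, and $u_n=0$ for $n\ne m$. Then $W=p_m$ and $kW_k\le k2^{1-k}p_m\le W$. By Lemma~\ref{lem:lp}, $\OPT\ge p_m$.

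For the upper bound, let $\nu\ge8$, $M=m+1$ and $\lambda=\nu/M$. Then $2/(2-\lambda)=M/(M-\nu/2)\le M$ and $a_n-\lambda a_{n-1}=a_n(M-n+1)/M$. For $2\le n\le M$ we have $p_{n-1}/p_n=n/\nu\le3/4$. Theorem~\ref{thm:upper} gives
\[
\OPT\le\sum_{n\le M}(M-n+1)p_n\le p_M\sum_{j\ge0}(j+1)(3/4)^j=16p_M\le32p_m.
\]
By Stirling's formula, $p_m=\Theta(\nu^{-1/2}(2/e)^{\nu/2})$.

(b) Under $\mathcal P_t$, a present player believes that the number of other players is Poisson with rate $t$. So $W/\mu$ equals
\[
f(t)=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}(u_{j+1}-c),
\]
and $W_2/\mu=f(t)+f'(t)$. The inequality $2W_2\le W$ says that $e^{t/2}f(t)$ is nonincreasing on $(0,\nu]$. Hence $f(\nu)\le f(0)e^{-\nu/2}\le(1-c)e^{-\nu/2}$. Under $\mathcal P_\nu$ we have $\E[n/2^{n-1}]=\mu e^{-\nu/2}$, and the claim follows. \hfill$\square$

\end{document}
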